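# Half Fresh Is Not Enough: An Exponential Gap between Lock-Free and Atomic Reads for Non-Convex Gradient Methods without Timestamps

Claude

*Autonomous unpublished manuscript*

## Abstract

Hogwild!-style methods evaluate gradients at snapshots whose coordinates may have been read at different times. Chatterjee, Kungurtsev and Alistarh (2022) analyze them under a freshness assumption: a snapshot is recent with probability at least $p$, and may otherwise be arbitrarily old. We ask what this assumption allows for any randomized method that sees the returned gradients, but neither the snapshots nor their ages. The scheduler is adaptive and its delays are unbounded.

The task is to return an $\varepsilon$-stationary point of an $L$-smooth non-convex function with initial gap $\Delta$. Let $\nu=L\Delta/\varepsilon^2$, and let gradients be exact. With atomic reads, we give a method that needs $\tilde O(\nu/p)$ steps for every $p>0$. With lock-free reads and $p\le 1/2$, every method needs $\exp(\Omega(\nu))$ steps, even if coordinates are read from left to right. If the read order is unrestricted, it needs $\exp(\Omega(d))$ steps in dimension $d$ for a fixed accuracy. The threshold $1/2$ is exact, since $O(\nu/(2p-1)^2)$ steps suffice above it. Finally, with noise of bounded variance, no such method converges on all instances for any $p<1$.

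## 1 Introduction

Gradient descent on a shared memory takes the form

$$x_{t+1}=x_t-\alpha\nabla f(v_t),\tag{1}$$

where $v_t$ is a snapshot of the model that some process collected earlier. If reads are *atomic*, $v_t$ is one of the past iterates. If they are *lock-free*, as in Hogwild! [19], each coordinate of $v_t$ may come from a different iterate. The snapshot may then be a point that was never in memory.

Under a bound on the delays, both kinds of reads admit polynomial convergence rates [13, 14]. Chatterjee, Kungurtsev and Alistarh [8] decentralize Hogwild! and use a much weaker hypothesis. Their Assumption 5.1 only asks that, with probability bounded away from zero, all coordinates of a snapshot be recent. The remaining snapshots may combine coordinates from the whole history. Their Theorem 5.1 asserts an ergodic $O(1/\sqrt{T})$ rate for every positive value of that probability.

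In this paper, we determine how much freshness is needed when (1) may be replaced by any rule based on the returned gradients. We call such rules *blind*. They include momentum, adaptive step sizes, clipping and robust aggregation. Our results are the following.

1. **A lower bound for lock-free reads.** If only half of the snapshots are guaranteed to be fresh, an adaptive scheduler with unbounded delays forces every blind method to take exponentially many steps. This holds with exact gradients and left-to-right reads. The worst-case ergodic rate is then no better than $1/\log T$.
2. **An algorithm for atomic reads.** Against the same class of schedulers restricted to atomic reads, any $p>0$ suffices when gradients are exact or nearly so. The cost is optimal up to logarithms.

Two short arguments complete the picture. Normalized gradient descent handles lock-free reads for $p>1/2$. Noise of bounded variance creates an error floor for every $p<1$, so Theorem 5.1 of [8] does not hold in its stated delay model.

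| Reads | Freshness | Number of steps |
|---|---|---|
| Atomic | any $p>0$ | $\tilde\Theta(\nu/p)$ |
| Lock-free, any order | $p>1/2$ | $O(\nu/(2p-1)^2)$ |
| Lock-free, left to right | $p\le1/2$ | $\exp(\Omega(\nu))$, in dimension $O(\nu^2)$ |
| Lock-free, any order | $p\le1/2$ | $\exp(\Omega(d))$, in dimension $d$ |

*Table 1: Worst-case cost for a blind method to return an $\varepsilon$-stationary point with probability $3/4$. Gradients are exact, and $\nu=L\Delta/\varepsilon^2$ exceeds an absolute constant.*

To our knowledge, this is the first super-polynomial separation between atomic and lock-free reads in first-order optimization.

## 2 System and Optimization Model

Let $\mathcal F_d(L,\Delta)$ be the set of differentiable $f:\mathbb R^d\to\mathbb R$ with $L$-Lipschitz gradient and $f(0)-\inf f\le\Delta$. A point $x$ is *$\varepsilon$-stationary* if $\|\nabla f(x)\|\le\varepsilon$. We write $x[e]$ for the $e$-th coordinate of $x$.

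The memory starts at $x_0=0$. Step $t=0,\dots,T-1$ has three parts.

1. The scheduler picks read times $\tau_t(e)\in\{0,\dots,t\}$, which define the snapshot $v_t[e]=x_{\tau_t(e)}[e]$.
2. The method receives a *response* $g_t$ with $\|g_t-\nabla f(v_t)\|\le\eta$. Gradients are *exact* if $\eta=0$.
3. The method writes any point $x_{t+1}\in\mathbb R^d$.

The output is $\hat x=x_T$. It may, for example, be a copy of a random earlier iterate.

**Blind methods.** A method is blind if $x_{t+1}$ depends only on $g_0,\dots,g_t$, the problem parameters and the method's own coins.

**Freshness.** The scheduler knows $f$ and the past, but not the method's future coins. It is *$p$-fresh* if, conditionally on the history up to and including $x_t$, the event $\tau_t\equiv t$ has probability at least $p$.

**Read order.** The scheduler is *atomic* if each $\tau_t$ is constant in $e$. For lock-free reads, split the coordinates into consecutive groups of size $b$. The scheduler is *$b$-ordered* if $\tau_t(e)\le\tau_t(e')$ whenever $e$ lies in an earlier group than $e'$. The case $b=1$ is an ordinary left-to-right read loop.

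**Relation to the model of [8].** There, a snapshot counts as recent if it was read after the last averaging round, and the delay model imposes no read order. Our schedulers therefore satisfy those hypotheses.

Consider LAP-SGD, the full-gradient case of the algorithm of [8], with a constant step size and exact gradients. Give all workers the same schedule and let them average simultaneously between updates. Their models then coincide, averaging changes nothing, and the algorithm is the blind method (1).

## 3 Algorithm

Algorithm 1 is our method for atomic reads. To *probe* a point means to keep it in memory for $R$ consecutive steps. A response is *new* if it is farther than $2\eta$ from every response of every earlier probe.

For $\nu\ge1$ and a failure probability $\delta\in(0,1/2]$, set

$$J=\lceil64\nu\rceil+1,\quad \lambda=\log\frac{2J}{\delta},\quad h=\frac{\varepsilon}{8L\lambda},\quad N=\lceil128\nu\lambda\rceil+3,\quad R=\Big\lceil\frac1p\log\frac{2N}{\delta}\Big\rceil .$$

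> **Algorithm 1: Descent along new gradients.**
>
> 1. Probe $x_0$. Set $\bar x=x_0$, and let $g$ be the first response.
> 2. If $\|g\|\le7\varepsilon/8$, return $\bar x$. Otherwise set $\omega=-g/\|g\|$.
> 3. For $j=1,2,\dots$:
>    - Draw $s_j$ uniformly from $[(j-1)h,\,jh]$ and probe $\bar x+s_j\omega$.
>    - If a response $g'$ of this probe is new and $\langle g',\omega\rangle\ge-5\varepsilon/8$, set $(\bar x,g)\leftarrow(\bar x+s_j\omega,\,g')$ and go to line 2.
>
> In any case, return $\bar x$ after $N$ probes.

**New responses can be trusted.** With high probability, every probe contains a fresh response. An atomic stale read can then only repeat a value that the method has already seen.

**New responses arrive in time.** The true gradient may itself equal an old value. However, the slope along $\omega$ cannot become unfavorable without passing through a whole interval of values, and old responses cover only part of that interval. A randomly placed probe is likely to meet the uncovered part.

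## 4 Convergence Theory

We begin with the main result.

**Theorem 4.1 (Lock-free reads).** *There are absolute constants $c,C>0$ with the following property. Let $n,b\ge1$ be integers with $n\le c\nu$, let $d\ge20n^2b$, and let $p\in(0,1]$. For every blind method with $T$ steps, there are $f\in\mathcal F_d(L,\Delta)$ with $\sup\|\nabla f\|\le C\sqrt{L\Delta}$ and a $p$-fresh, $b$-ordered scheduler such that, with exact gradients,*

$$\mathbb P\big[\|\nabla f(\hat x)\|\le\varepsilon\big]\le\frac12+\frac{(2p-1)_+\sqrt T}{2}+(2n+1)(T+1)e^{-nb/32}.\tag{2}$$

For $p\le1/2$, success probability $3/4$ therefore requires

$$T+1\ge \frac{e^{nb/32}}{8n+4}.$$

Taking $b=1$ and $n=\lfloor c\nu\rfloor$ gives the third row of Table 1. Taking $n=1$ and $b=\lfloor d/20\rfloor$ gives the fourth.

The objective in the proof reveals its descent directions only after the method has written certain values to memory. The scheduler combines these values into a point that the method is exponentially unlikely to find. Near that point, $f$ imitates a second objective with different stationary points. The proof is in Appendix A.

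**Corollary 4.2 (Ergodic rate).** *Let $p\le1/2$ and $T\ge2$, and let gradients be exact. For some $d=O(\log^2T)$ and every blind method, there are $f\in\mathcal F_d(L,\Delta)$ and a $p$-fresh left-to-right scheduler with*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x_t)\|^2=\Omega\Big(\frac{L\Delta}{\log T}\Big).$$

*Proof.* Let the method return a uniformly random iterate. Take $b=1$ and $n=\Theta(\log T)$ so that the last term of (2) is at most $1/4$, and put $\varepsilon^2=cL\Delta/n$. Then $\|\nabla f(\hat x)\|>\varepsilon$ with probability at least $1/4$. ∎

The next two results show that the lower bound needs both lock-free reads and $p\le 1/2$.

**Theorem 4.3 (Atomic reads).** *Let $p\in(0,1]$, $\nu\ge1$ and $\eta\le\varepsilon/(64N)$. For every $d$, every $f\in\mathcal F_d(L,\Delta)$ and every $p$-fresh atomic scheduler, Algorithm 1 returns an $\varepsilon$-stationary point with probability at least $1-\delta$. Its number of steps is at most*

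$$NR=O\Big(\frac{\nu}{p}\log^2\frac{2\nu}{\delta}\Big).$$

*Conversely, for $\nu$ above an absolute constant, a blind method that succeeds with probability $3/4$ in all dimensions needs $\Omega(\nu/p)$ steps, even with exact gradients.*

**Proposition 4.4 (A fresh majority).** *Let $p>1/2$ and $f\in\mathcal F_d(L,\Delta)$. Let $x_{t+1}=x_t-\alpha g_t/\|g_t\|$, where $\alpha=\sqrt{2\Delta/(LT)}$ and $0/0=0$. For every $p$-fresh scheduler, with any read order,*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(x_t)\|\le\frac{\sqrt{2L\Delta/T}+2\eta}{2p-1}.$$

For $\eta=0$, Markov's inequality gives the second row of Table 1. The exponent of $2p-1$ in that row is optimal. Indeed, let $\nu\ge1/c$, take $n=1$ and let $b\to\infty$ in (2). Any dimension-free guarantee with success probability $3/4$ then needs $T\ge\frac14(2p-1)^{-2}$.

Our last statement concerns the stochastic gradients used in [8].

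**Proposition 4.5 (Noise).** *Let $p<1$, $\sigma>0$ and $q=\min\{1-p,\sigma^2/4,1/4\}$. There are two instances, each consisting of a convex $f\in\mathcal F_1(1,2)$, a $p$-fresh atomic scheduler, and an unbiased gradient oracle with values in $[-1,1]$ and variance at most $\sigma^2$. For every $T$, every blind method has $\mathbb E|f'(\hat x)|\ge q/2$ on one of them.*

These three results are proved in Appendix B.

**Consequence for the analysis in [8].** Proposition 4.5 shows that the delay model of [8] does not imply ergodic convergence for any freshness probability below one. Corollary 4.2 excludes the stated rate for $p\le1/2$ even without noise, and even with constants polynomial in $d$.

In Appendix A of [8], the bound on the inner product contains a positive term $\frac12(\|\nabla_if(\bar x_j)\|^2+\mathbb E\|\nabla_if(v^q_{j,t})\|^2)$ that is missing from the next display. Our results concern the stated delay model. They do not show that the algorithm fails when run for a long time with a fixed number of processes.

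## 5 Related Work

Lock-free reads with bounded delays are analyzed in [13, 14]. Alistarh, De Sa and Konstantinov [2] study SGD against an adaptive scheduler, and prove a slowdown that grows with the maximum delay. Arjevani, Shamir and Srebro [3] prove lower bounds for a fixed delay. The recent theory of optimal asynchronous methods assumes atomic reads [15, 21].

Several methods tolerate arbitrary delays by identifying stale gradients. Picky SGD [10] compares the snapshot with the current model. Rennala SGD [21] uses iteration tags. Closest to our setting, Attia, Gaash and Koren [4] use delay information to obtain rates that depend on a quantile of the delays. For nearly exact gradients, Theorem 4.3 shows that atomic reads make such side information unnecessary under $p$-freshness. Theorem 4.1 shows that lock-free reads do not.

When corrupted responses may be arbitrary vectors, breakdown at one half is classical; see [1, 7] for optimization with corrupted data. Our scheduler is more restricted, because every response must be the exact gradient of the true objective at a mixture of the method's own iterates. Theorem 4.3 shows that a restriction of this kind can remove the breakdown altogether.

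Our construction borrows the chain of hidden random directions, and the soft projection that controls large queries, from Carmon, Duchi, Hinder and Sidford [6]. Such chains go back to Nemirovski and Yudin [17]. The new step is to use the chain to dictate what the method writes, and to assemble a hidden point from those writes. Proposition 4.4 is the standard argument for normalized or signed updates under corruption [5, 20]. Proposition 4.5 adapts the two-point argument for Huber's contamination model [9, 11].

## 6 Discussion

**Blindness.** A timestamp taken *before* the read defeats the lower bound, because the method can wait for a response whose read began after its last change to the model. A timestamp taken *after* the read does not help, because our scheduler always reads the last coordinate at the current step.

**Long delays.** Our scheduler can be implemented online with $T+1$ processes, of which $T$ read some coordinates early and then sleep. With at most $U$ processes, or delays at most $U$, Theorem 4.1 therefore applies to horizons $T<U$. Beyond that horizon, bounded concurrency is itself a useful hypothesis, as shown for atomic reads in [12, 16].

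**Adaptivity.** The scheduler watches the memory. For a deterministic method, such as (1) with exact gradients, this gives it no extra power, since the whole schedule can be sampled before the run.

**The returned point.** The lower bounds concern the output and ergodic averages. We do not claim that a method cannot pass through a stationary point without recognizing it.

## 7 Conclusion

For blind methods with exact gradients and unbounded adaptive delays, any positive freshness probability suffices with atomic reads. With lock-free reads, polynomial complexity holds exactly when that probability exceeds one half. Below this threshold, an analysis of Hogwild!-style methods needs a further hypothesis, such as bounded concurrency or a test of snapshot age. The elastic consistency condition [18], imposed on all snapshots, is another option.

We leave open whether the gap persists for convex objectives, and for randomized methods facing an oblivious scheduler.

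## References

[1] D. Alistarh, Z. Allen-Zhu, J. Li. Byzantine stochastic gradient descent. NeurIPS, 2018.

[2] D. Alistarh, C. De Sa, N. Konstantinov. The convergence of stochastic gradient descent in asynchronous shared memory. PODC, 2018.

[3] Y. Arjevani, O. Shamir, N. Srebro. A tight convergence analysis for stochastic gradient descent with delayed updates. ALT, 2020.

[4] A. Attia, O. Gaash, T. Koren. Faster stochastic optimization with arbitrary delays via asynchronous mini-batching. arXiv preprint, 2024.

[5] J. Bernstein, J. Zhao, K. Azizzadenesheli, A. Anandkumar. signSGD with majority vote is communication efficient and fault tolerant. ICLR, 2019.

[6] Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Mathematical Programming 184, 2020.

[7] M. Charikar, J. Steinhardt, G. Valiant. Learning from untrusted data. STOC, 2017.

[8] B. Chatterjee, V. Kungurtsev, D. Alistarh. Scaling the wild: Decentralizing Hogwild!-style shared-memory SGD. arXiv:2203.06638, 2022.

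[9] M. Chen, C. Gao, Z. Ren. Robust covariance and scatter matrix estimation under Huber's contamination model. Annals of Statistics, 2018.

[10] A. Cohen, A. Daniely, Y. Drori, T. Koren, M. Schain. Asynchronous stochastic optimization robust to arbitrary delays. NeurIPS, 2021.

[11] P. Huber. Robust estimation of a location parameter. Annals of Mathematical Statistics, 1964.

[12] A. Koloskova, S. Stich, M. Jaggi. Sharper convergence guarantees for asynchronous SGD for distributed and federated learning. NeurIPS, 2022.

[13] X. Lian, Y. Huang, Y. Li, J. Liu. Asynchronous parallel stochastic gradient for nonconvex optimization. NeurIPS, 2015.

[14] H. Mania, X. Pan, D. Papailiopoulos, B. Recht, K. Ramchandran, M. Jordan. Perturbed iterate analysis for asynchronous stochastic optimization. SIAM Journal on Optimization, 2017.

[15] A. Maranjyan. First provably optimal asynchronous SGD for homogeneous and heterogeneous data. arXiv:2601.02523, 2026.

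[16] K. Mishchenko, F. Bach, M. Even, B. Woodworth. Asynchronous SGD beats minibatch SGD under arbitrary delays. NeurIPS, 2022.

[17] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[18] G. Nadiradze, I. Markov, B. Chatterjee, V. Kungurtsev, D. Alistarh. Elastic consistency: A practical consistency model for distributed stochastic gradient descent. AAAI, 2021.

[19] B. Recht, C. Ré, S. Wright, F. Niu. Hogwild!: A lock-free approach to parallelizing stochastic gradient descent. NeurIPS, 2011.

[20] B. Turan, C. Uribe, H.-T. Wai, M. Alizadeh. On robustness of the normalized subgradient method with randomly corrupted subgradients. ACC, 2021.

[21] A. Tyurin, P. Richtárik. Optimal time complexities of parallel stochastic optimization methods under a fixed computation model. NeurIPS, 2023.

## Appendix A. The Lower Bound

### A.1 Proof Overview

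The model vector has $n$ control groups, $2n$ chain blocks and one answer coordinate. Each chain block hides a direction. To learn directions $2i-1$ and $2i$, the method must put control group $i$ first in a "plus" state and later in a "minus" state.

A reader that moves through the groups in order can therefore collect any sign pattern, including a secret key. At the key, the objective flips a secret bit that determines the correct answer. Fresh and stale responses then support opposite answers.

### A.2 The Construction

Let $m=9nb$. In the order of the coordinates, write

$$x=(z_1,\dots,z_n,\;Y_1,\dots,Y_{2n},\;w),\qquad z_i\in\mathbb R^b,\quad Y_j\in\mathbb R^m,\quad w\in\mathbb R.$$

This uses at most $20n^2b$ coordinates. Any further coordinates come last, do not affect $f$, and are always read fresh.

**Secrets.** These are a bit $\theta\in\{0,1\}$, a key $k_1,\dots,k_n\in\{\pm1\}^b$, and unit vectors $u_1,\dots,u_{2n}\in\{\pm m^{-1/2}\}^m$.

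**Auxiliary functions.** Fix a nondecreasing $C^\infty$ function $S$ with $S=0$ on $(-\infty,0]$ and $S=1$ on $[1,\infty)$. Let

$$\Lambda(y)=\int_{-\infty}^yS(s-1)\,ds,\qquad\Gamma(\xi)=S(1-\|\xi_+\|^2),$$

where $\xi_+$ is the coordinatewise positive part. Thus $\Lambda'\ge0$, with $\Lambda'=0$ for $y\le1$ and $\Lambda'=1$ for $y\ge2$. Also $\Gamma(\xi)=1$ if all entries of $\xi$ are at most $0$, and $\Gamma(\xi)=0$ if some entry is at least $1$.

**Chain variables.** Let $r(Y)=\sqrt{1+\|Y\|^2}$ and $\rho(Y)=\nabla r(Y)=Y/r(Y)$. Put

$$y_j=12\langle u_j,\rho(Y_j)\rangle\in(-12,12)\quad(1\le j\le 2n),\qquad y_0=4.$$

**Control variables.** For $1\le j\le2n$ let $i=\lceil j/2\rceil$. Let $\varphi_j=0$ for odd $j$ and $\varphi_j=\pi/2$ for even $j$. Put

$$P_j=\frac1b\sum_{e=1}^b\cos\big(\sqrt b\,z_i[e]-\varphi_j\big),\qquad a_j=\frac1b\sum_{e=1}^b\cos\big(2\sqrt b\,z_i[e]-2\varphi_j\big),$$

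$$\kappa_i=\frac1b\sum_{e=1}^bk_i[e]\cos\big(2\sqrt b\,z_i[e]\big).$$

Direct differentiation gives

$$\|\nabla P_j\|^2=\frac{1-a_j}2,\qquad\|\nabla a_j\|\le2.\tag{3}$$

**The objective.** Define

$$D_j=S(y_{j-1}-3)\,\big(1-S(y_j-2)\big)\,\big(C_1P_j-S(8a_j-6)\,y_j\big),$$

$$\psi=\Gamma\big((4-y_j)_{j=1}^{2n}\big),\qquad\chi=\Gamma\big((2-4\kappa_i)_{i=1}^n\big),$$

$$H_\theta=\cos\Big(w-\frac\pi2\,\psi\cdot\big(\theta+(1-2\theta)\chi\big)\Big),$$

$$G=\sum_{j=1}^{2n}\big(D_j-C_2\Lambda(y_j)+r(Y_j)\big),\qquad f_\theta=G+H_\theta.$$

We set $D_0=D_{2n+1}=0$ and $C_1=4+768\max S'$.

To choose $C_2$, regard the $y_j$ as free variables in $[-12,12]$. Then $|\partial_{y_j}(D_j+D_{j+1}+H_\theta)|$ is bounded by an absolute constant, because $\|\nabla\Gamma\|\le2\max S'$. Let $C_2$ exceed that constant by one.

The functions $\psi$ and $\chi$ are $C^1$ with values in $[0,1]$. Their gradients therefore vanish wherever they equal $0$ or $1$.

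**Lemma A.1 (Regularity).** *There are absolute constants $L_0,\Delta_0,M_0$ such that $f_\theta\in\mathcal F_d(L_0,\Delta_0n)$ and $\|\nabla f_\theta\|\le M_0\sqrt n$.*

*Proof.* Call a function *tame* if its values, its gradient and the Lipschitz constant of its gradient are bounded by absolute constants. Tameness is preserved by sums and products of a bounded number of functions, and by composition with a fixed smooth scalar function.

The functions $P_j,a_j,\kappa_i$ are tame, since their gradients have norm at most $2$ and their Hessians are diagonal with entries in $[-4,4]$. Each $y_j$ is tame, since the first two derivatives of $\rho$ are bounded independently of $m$.

Next, $\nabla\Gamma$ is the composition of the 1-Lipschitz map $\xi\mapsto\xi_+$ with $\zeta\mapsto-2S'(1-\|\zeta\|^2)\zeta$. The latter map vanishes outside the unit ball and has a bounded Jacobian. Hence $\Gamma$ is tame.

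The maps $Y\mapsto(y_j)_j$ and $z\mapsto(\kappa_i)_i$ act on disjoint blocks, so their Jacobians are bounded and Lipschitz in operator norm. It follows that $\psi$, $\chi$, $H_\theta$, $D_j$ and $\Lambda(y_j)$ are tame.

The terms $D_j$ with $j$ of one parity involve disjoint sets of variables. So do the terms $r(Y_j)-C_2\Lambda(y_j)$. Finally, $r$ is 1-smooth, 1-Lipschitz and minimal at $0$. All three bounds follow. ∎

**Lemma A.2 (Stationary points).** *If $\|\nabla f_\theta(x)\|<1/4$ and $\chi(x)=0$, then $|\sin(w-\theta\pi/2)|<1/4$.*

*Proof.* Write $f_\theta=F(z,y,w)+\sum_jr(Y_j)$. We first show that

$$y_j\le6\ \text{ and }\ \partial_{y_j}F\le-1\quad\Longrightarrow\quad\|\nabla_{Y_j}f_\theta\|\ge1/4.\tag{4}$$

Write $r=r(Y_j)$ and $\rho=\rho(Y_j)=\beta u_j+\rho_\perp$, where $\rho_\perp\perp u_j$ and $\beta=y_j/12\le1/2$. Since $\nabla y_j=12(u_j-\beta\rho)/r$, we have

$$\nabla_{Y_j}f_\theta=\big(\beta-A(1-\beta^2)\big)u_j+(1+A\beta)\rho_\perp,\qquad A=-\frac{12\,\partial_{y_j}F}{r}\ge\frac{12}r.$$

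Suppose this vector has norm below $1/4$. Its first component gives $\beta>-1/4$, and then

$$\tfrac34A\le A(1-\beta^2)<\beta+\tfrac14\le\tfrac34.$$

So $A<1$ and $1+A\beta>3/4$. The second component now gives $\|\rho_\perp\|<1/3$. Thus $\|\rho\|^2<1/4+1/9$ and $r=(1-\|\rho\|^2)^{-1/2}<2$. This implies $A>6$, a contradiction, and (4) is proved.

Now let $\|\nabla f_\theta(x)\|<1/4$. If $y_j\in[2,6]$, the choice of $C_2$ gives $\partial_{y_j}F\le-1$, contrary to (4). So each $y_j$ with $j\ge1$ is below $2$ or above $6$.

Suppose some $y_j$ is below $2$, and take the least such $j$. Near $x$ we then have $\psi=0$, $D_{j-1}=D_{j+1}=0$ and

$$D_j=C_1P_j-S(8a_j-6)y_j.$$

No other term $D_l$ involves $y_j$ or $z_{\lceil j/2\rceil}$. There are two cases.

- If $a_j\ge7/8$, then $\partial_{y_j}F=-1-C_2\Lambda'(y_j)\le-1$, contrary to (4).
- If $a_j<7/8$, then (3) gives $\|\nabla_{z_{\lceil j/2\rceil}}f_\theta\|\ge C_1/4-192\max S'=1$, again a contradiction.

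Hence $y_j>6$ for all $j\ge1$, and $\psi(x)=1$. Since $\chi(x)=0$, we get $\partial_wf_\theta=-\sin(w-\theta\pi/2)$. ∎

For $0\le\ell<2n$, define the truncated objective

$$G_\ell=\sum_{j=1}^{\ell}\big(D_j-C_2\Lambda(y_j)\big)+S(y_\ell-3)\big(C_1P_{\ell+1}-S(8a_{\ell+1}-6)y_{\ell+1}\big)+\sum_{j=1}^{2n}r(Y_j)+\cos w.$$

**Lemma A.3 (Hidden directions).** *If $y_j(x)\le1$ for all $j>\ell$, then $\nabla f_\theta(x)=\nabla G_\ell(x)$. For every $x$, the only secrets on which $\nabla G_\ell(x)$ depends are $u_1,\dots,u_{\ell+1}$. If $a_{\ell+1}(x)\le3/4$, it does not depend on $u_{\ell+1}$.*

*Proof.* Under the first hypothesis, near $x$ we have $\psi=0$, $S(y_{\ell+1}-2)=0$ and $D_j=0$ for $j\ge\ell+2$. Also $\Lambda'(y_j(x))=0$ for $j>\ell$. This proves the first claim. The second is visible from the formula. For the third, $S$ and $S'$ both vanish at $8a_{\ell+1}-6\le0$. ∎

Let $f^\circ_\theta=G+\cos(w-\frac\pi2\psi\theta)$. This function does not depend on the key.

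**Lemma A.4 (The key flips the bit).** *Let $x=(z,Y,w)$ satisfy $\chi(z)=0$, and let $\chi(z^*)=1$.*

1. *We have $\nabla f_\theta(x)=\nabla f^\circ_\theta(x)$.*
2. *If some $y_j\le3$, then also $\nabla f_\theta(x)=\nabla f^\circ_{1-\theta}(x)$.*
3. *If all $y_j>3$, then $\nabla f_\theta(z^*,Y,w)=\nabla f^\circ_{1-\theta}(x)$.*

*Proof.* Claim 1 holds because $\chi$ and $\nabla\chi$ vanish at $z$. Claim 2 holds because $\psi$ and $\nabla\psi$ vanish at $x$.

For claim 3, we have $\chi=1$ and $\nabla\chi=0$ at $z^*$. Hence $\nabla f_\theta=\nabla f^\circ_{1-\theta}$ at $(z^*,Y,w)$. On the open set where all $y_j>3$, every $D_j$ vanishes, so $f^\circ_{1-\theta}$ does not depend on $z$ there. ∎

### A.3 Proof of Theorem 4.1

Draw all secrets independently and uniformly. Toss an independent coin at each step, with probability of heads $\bar p=\max\{p,1/2\}$.

**The scheduler.** It keeps a level $\ell_t$, starting from $\ell_0=0$. If $\ell_t<2n$ and $a_{\ell_t+1}(x_t)>3/4$, it records the time $t_{\ell_t+1}=t$ and sets $\ell_{t+1}=\ell_t+1$. Otherwise $\ell_{t+1}=\ell_t$. While $\ell_t<2n$, all snapshots are fresh.

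Once $\ell_t=2n$, the times $t_1<\dots<t_{2n}<t$ are defined. Form $z^*$ by reading $z_i[e]$ at time $t_{2i-1}$ if $k_i[e]=1$, and at time $t_{2i}$ if $k_i[e]=-1$. Every term $1\pm\cos(\cdot)$ is nonnegative, so

$$1-\kappa_i(z^*)\le\big(1-a_{2i-1}(x_{t_{2i-1}})\big)+\big(1-a_{2i}(x_{t_{2i}})\big)<\tfrac12.$$

Therefore $\chi(z^*)=1$.

If $\ell_t=2n$, the coin shows tails and all $y_j(x_t)>3$, the snapshot is $x_t$ with its control part replaced by $z^*$. In every other case it is fresh.

This scheduler is $p$-fresh. It is also $b$-ordered, because a stale snapshot reads group $i$ at times in $\{t_{2i-1},t_{2i}\}$ and all non-control coordinates at time $t$.

**An ideal run.** Let $\theta_t=\theta$ on heads and $\theta_t=1-\theta$ on tails. Using the same randomness and the same rule for levels, define a second run with responses

$$g_t=\begin{cases}\nabla G_{\ell_t}(x_t),&\ell_t<2n,\\ \nabla f^\circ_{\theta_t}(x_t),&\ell_t=2n.\end{cases}$$

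Call the ideal run *good* if, for all $t\le T$, we have $\chi(x_t)=0$ and $y_j(x_t)\le1$ for every $j>\ell_t$. By Lemmas A.3 and A.4 and induction on $t$, a good ideal run coincides with the real run.

**The ideal run is usually good.** It never uses the key. Moreover, $\chi>0$ requires $\kappa_i>1/4$ for all $i$. Hoeffding's inequality over the $nb$ signs of the key gives

$$\mathbb P[\chi(x_t)>0]\le\mathbb P\Big[b\sum_{i=1}^n\kappa_i(x_t)>\frac{nb}4\Big]\le e^{-nb/32}.$$

Fix $t$ and $j$. If $\ell_t<j$, Lemma A.3 shows that the earlier responses used only $u_1,\dots,u_{j-1}$. Changing $u_j$ then leaves $x_0,\dots,x_t$ and $\ell_t$ unchanged. So neither the event $\{\ell_t<j\}$ nor the value of $x_t$ on it depends on $u_j$. Since $\|\rho\|\le1$, Hoeffding's inequality over the signs of $u_j$ gives

$$\mathbb P[\ell_t<j,\ y_j(x_t)>1]\le e^{-m/288}=e^{-nb/32}.$$

By a union bound, the ideal run is good except with probability at most $(2n+1)(T+1)e^{-nb/32}$.

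**Success reveals the bit.** Let $w$ be the answer coordinate of the ideal output. Guess $\hat\theta=0$ if $|\sin w|<1/4$, and $\hat\theta=1$ otherwise. If the run is good and $\|\nabla f_\theta(x_T)\|<1/4$, Lemma A.2 gives $\hat\theta=\theta$.

The ideal run depends on $\theta$ only through $\theta_0,\dots,\theta_{T-1}$. The two possible laws of this sequence have Hellinger affinity $(1-(2\bar p-1)^2)^{T/2}$. Their total variation distance is therefore at most

$$\sqrt{1-\big(1-(2\bar p-1)^2\big)^T}\le(2p-1)_+\sqrt T.$$

It follows that $\mathbb P[\hat\theta=\theta]\le\frac12+\frac12(2p-1)_+\sqrt T$.

Thus, in the real run, $\mathbb P[\|\nabla f_\theta(x_T)\|<1/4]$ is at most the right side of (2). By averaging, the same holds for some fixed choice of the secrets.

**Scaling.** Put $\gamma=5\varepsilon L_0/L$ and $f(x)=(L\gamma^2/L_0)f_\theta(x/\gamma)$. Scaling commutes with taking snapshots. The function $f$ is $L$-smooth, and $\nabla f(x)=5\varepsilon\nabla f_\theta(x/\gamma)$. So $\varepsilon$-stationarity for $f$ implies $\|\nabla f_\theta(x/\gamma)\|<1/4$.

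The initial gap of $f$ is at most $25L_0\Delta_0n\varepsilon^2/L$. This is at most $\Delta$ for $c=1/(25L_0\Delta_0)$. Finally, $\|\nabla f\|\le5\varepsilon M_0\sqrt n\le5M_0\sqrt{cL\Delta}$. ∎

## Appendix B. The Remaining Proofs

### B.1 Proof of Theorem 4.3

Call one execution of line 3 of Algorithm 1 a *leg*. Note that $\eta\le\varepsilon/16$ and $\lambda\ge1$.

**New responses.** Let $E_1$ be the event that every probe contains a fresh response. Then $\mathbb P[E_1^c]\le N(1-p)^R\le\delta/2$. On $E_1$, atomicity gives two facts.

- (a) A new response is within $\eta$ of the gradient at the current point. Indeed, a response computed at an earlier probe point is within $2\eta$ of the fresh response of that probe.
- (b) If the gradient at the current point is farther than $4\eta$ from the gradients at all earlier probe points, then a fresh response is new.

By (a), the pair $(\bar x,g)$ always satisfies $\|g-\nabla f(\bar x)\|\le\eta$ on $E_1$. A point returned at line 2 is then $\varepsilon$-stationary. It remains to show that the limit of $N$ probes is unlikely to be reached.

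**Legs end in time.** For a given leg, let

$$\mu(s)=\langle\nabla f(\bar x+s\omega),\omega\rangle.$$

This function is $L$-Lipschitz. Call the leg *regular* if $\mu(0)\le-13\varepsilon/16$. Regularity is determined when the leg starts, and on $E_1$ all legs are regular.

For a regular leg, let $s^*$ be the first $s>0$ with $\mu(s)=-\varepsilon/4$. It exists because $f$ is bounded below. Put $j^*=\lceil s^*/h\rceil$. Just before the $j$-th probe of the leg, define

$$A_j=\Big\{s\in[0,s^*]:\ \mu(s)\ge-\tfrac\varepsilon2,\ \ |\mu(s)-\langle\nabla f(x),\omega\rangle|>4\eta\ \text{ for every earlier probe point }x\Big\}.$$

These sets decrease with $j$. The image $\mu(A_j)$ contains $[-\varepsilon/2,-\varepsilon/4]$ except for at most $N$ intervals of length $8\eta$. It therefore has measure at least $\varepsilon/8$, and so

$$|A_j|\ge\frac{\varepsilon}{8L}=\lambda h.$$

Given the past, $s_j\in A_j$ has probability $q_j=|A_j\cap[(j-1)h,jh]|/h$. If the first $j^*$ probes are all made, then

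$$\sum_{j\le j^*}q_j\ge|A_{j^*}|/h\ge\lambda.$$

Since $(1-q)e^q\le1$, the process $\prod_{i\le j}\mathbf 1[s_i\notin A_i]\,e^{q_i}$, stopped at the last probe of the leg, is a nonnegative supermartingale. Hence the probability that the first $j^*$ probes are all made and all miss their sets is at most $e^{-\lambda}$.

Let $E_2$ be the event that this happens in no regular leg among the first $J$ legs. Then $\mathbb P[E_2^c]\le Je^{-\lambda}=\delta/2$.

On $E_1$, a hit $s_j\in A_j$ ends the leg. Indeed, by (b) the fresh response $g'$ is new, and $\langle g',\omega\rangle\ge-\varepsilon/2-\eta\ge-5\varepsilon/8$.

**Counting probes.** Assume $E_1\cap E_2$. In each of the first $J$ legs, all probe positions lie in $[0,s^*+h]$. On this interval,

$$\mu\le-\varepsilon/4+Lh\le-\varepsilon/8.$$

Let $\bar s$ be the position of the last probe of a leg. The leg decreases $f$ by at least $\varepsilon\bar s/8$. The values $\bar s$ of these legs therefore sum to at most $8\Delta/\varepsilon$.

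By (a), a completed leg has $\mu(\bar s)\ge-11\varepsilon/16$. Regularity then gives $\bar s\ge\varepsilon/(8L)\ge h$. At most $64\nu<J$ legs can thus be completed, and no leg beyond the $J$-th begins.

A leg makes at most $\bar s/h+1$ probes, which is at most $2\bar s/h$ if it is completed. Counting the initial probe and a possible unfinished leg, the total is at most

$$2+\frac{16\Delta}{\varepsilon h}=2+128\nu\lambda<N.$$

So the algorithm returns at line 2.

**The converse.** We use Theorem 2 of [6] for smooth functions. It gives an absolute $c'>0$ with the following property. For every randomized first-order algorithm there is $f\in\bigcup_d\mathcal F_d(L,\Delta)$ on which, with probability at least $1/2$, no query with index below $c'\nu$ is $\varepsilon$-stationary.

Let the scheduler read $x_t$ with probability $p$, independently at each step, and read $x_0$ otherwise. By Markov's inequality, a $T$-step blind method can be simulated, except with probability $1/8$, using $8pT+2$ ordinary queries. These include $x_0$ and the output. If the method succeeds with probability $3/4$, the simulation succeeds with probability at least $5/8$. Hence $8pT+2\ge c'\nu$. ∎

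### B.2 Proof of Proposition 4.4

Let $\hat g_t=g_t/\|g_t\|$. We always have $\langle\nabla f(x_t),\hat g_t\rangle\ge-\|\nabla f(x_t)\|$. For a fresh snapshot,

$$\langle\nabla f(x_t),\hat g_t\rangle\ge\|g_t\|-\eta\ge\|\nabla f(x_t)\|-2\eta.$$

Smoothness and $p$-freshness therefore give

$$\mathbb Ef(x_{t+1})\le\mathbb Ef(x_t)-\alpha(2p-1)\,\mathbb E\|\nabla f(x_t)\|+2\alpha\eta+\frac{L\alpha^2}2.$$

Sum over $t$, divide by $\alpha T(2p-1)$, and substitute the value of $\alpha$. ∎

### B.3 Proof of Proposition 4.5

Define two functions on $\mathbb R$ by

$$f_A'(x)=\max\{-1,\min\{1,x-2\}\},\qquad f_B'=(1-q)f_A'-q.$$

Both are convex and 1-smooth. Their initial gaps are $3/2$ and $1+1/(2(1-q))\le5/3$.

In the first instance, the objective is $f_A$ and gradients are exact. Independently at each step, the scheduler reads $x_0$ with probability $q$ and $x_t$ otherwise.

In the second instance, the objective is $f_B$ and all snapshots are fresh. The oracle returns $-1$ with probability $q$ and $f_A'(x_t)$ otherwise. It is unbiased, with variance at most $4q\le\sigma^2$.

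Since $f_A'(0)=-1$, each response has the same conditional law in both instances. The output $\hat x$ therefore has the same law in both. This remains true for any number of workers that start at $0$ and exchange information. Finally,

$$q=(1-q)f_A'(x)-f_B'(x)\le|f_A'(x)|+|f_B'(x)|$$

for every $x$. Taking expectations at $x=\hat x$ proves the claim. ∎
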